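\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{On the Sufficiency of Local Optimality for Mesh Intelligence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Agents in a mesh observe a moving latent through noise and occasionally tell a neighbor their current
estimate. Each is Bayes-optimal for its own information, and none forwards raw data. We prove that every agent
then tracks the latent almost as well as a center that sees all observations. The result holds on every
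connected graph and for every latent law with bounded mean-square speed and drift. The latent need not be
Gaussian, Markov, stationary or mixing. Under Gaussian noise with a known sampling schedule, the posterior mean
is the only message needed. For $n$ agents on a graph of diameter $D$, with mean time $\delta$ between contacts
on an edge, the time-averaged excess error tends to zero with the ratio of $\delta\sqrt{nD}$ to the timescale of
the tracking problem. A second theorem covers bounded vector latents, exponential-family sensors and private
arrival times. The square root is necessary: on a graph of diameter two, where a designed protocol pools
everything in a constant number of steps, optimal agents can need order $\sqrt n$ contacts per timescale. The
proof combines the orthogonality of successive disagreements with an information inequality for a sample drawn
from an agent's posterior.
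\end{abstract}

\section{Introduction}
\label{sec:intro}
A \emph{mesh} is a population of agents that keep their states private, pass on only projections of them, and
answer to no coordinator. Xu~\cite{xu} takes the view that the competence of such a population comes from how
each agent integrates what it receives, and derives two properties that an optimal integrator of an evolving
latent must have. Those results concern one agent, and the dynamics of the collective are left open.

The view itself needs a proof, because three things work against it. A message is one number, while the
posterior of a general latent is infinite-dimensional. A message mixes the sender's data with echoes of
everyone else's, which the receiver may be unable to separate. And the latent moves, so the conversation never
reaches the limit that classical agreement theorems describe. We therefore ask: \emph{if every agent is optimal
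for itself, is the mesh as good as a center, and how often must the agents talk?}

We show that it is, above a threshold on the contact rate. Let $1/h$ be the timescale of the tracking problem,
and put $\alpha=h\delta\sqrt{2nD}$. In units where the center's error is at most a constant, every agent's
time-averaged mean-square error exceeds the center's by
\[
O\big(\sqrt{\alpha\log(1/\alpha)}\big),
\]
with an absolute constant (Thm~\ref{thm:mean}). Theorem~\ref{thm:general} gives the same bound for
exponential-family sensors. For the change-point latent of~\cite{xu} with bounded levels, observed in Gaussian
noise at private random times, it shows that a mean and a variance are enough (Cor.~\ref{cor:cp}).
Theorem~\ref{thm:lower} exhibits meshes of diameter two in which $\alpha$ is bounded and every agent stays a
constant away from the center.

The agents here are exact Bayesians with full recall. They are the ideal against which~\cite{xu} measures a
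substrate. Our theorems say what a mesh gains when its agents reach that ideal, and leave open how small a
substrate can reach it.

The tools have known ancestors: the unpredictability of disagreement~\cite{hanson}, Duncan's relation between
information and filtering error~\cite{duncan}, posterior resampling~\cite{nishimori}, and information bounds on
correlation~\cite{russo}. The new step is to combine them so that agreement on a single statistic of the
present forces optimal tracking, without ever computing a filter.

\section{Related work}
\label{sec:related}

\paragraph{Agreement about a fixed state.}
Bayesians who repeatedly exchange estimates come to agree~\cite{aumann,gp,bv}, and approximate agreement comes
quickly~\cite{aaronson}. Their consensus can be worse than the pooled estimate. It is known to be accurate under
Gaussianity~\cite{ta,mot}, conditional independence~\cite{mst,ks}, separability~\cite{ostrovsky}, or a
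substitutes condition~\cite{fnw}. In the Gaussian case on a network, exact pooling takes $O(nD)$
rounds~\cite{mot}. All these results concern a fixed unknown. When the latent moves, observations are no longer
independent given its current value, and the quantity under discussion keeps changing.

\paragraph{Learning a changing state.}
The closest work is by Frongillo, Schoenebeck and Tamuz~\cite{fst}. For a random walk on the complete graph,
they show that memoryless best responses fail to pool the data, while one remembered number gives the optimal
linear estimate. They name general graphs as the long-term goal. Dasaratha, Golub and Hak~\cite{dgh} prove
aggregation for a Gaussian autoregression on large random networks with diverse signal qualities. Both papers
study linear estimates with bounded memory. We allow full recall and treat arbitrary graphs and non-Gaussian
latents. We know of no earlier aggregation theorem in this generality. The confounding behind our lower bound
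is of the kind Dasaratha and He~\cite{dh} found for agents who act once. Our agents interact repeatedly, so we
must also control what they can decode from echoes.

\paragraph{Designed protocols.}
Consensus Kalman filters~\cite{olfati} and likelihood consensus~\cite{hlinka} approach the center by sending
statistics chosen for that purpose. For a fixed hypothesis, a gap in error probability between decentralized and
centralized decisions can persist~\cite{carpentiero}. In our setting no one designs the messages: an agent
reports the estimate it would use itself.

\section{Setup: the latent and the mesh}
\label{sec:model}
Time runs in ticks $t=1,2,\dots$, which may be arbitrarily short. Write $\|X\|^2=\E|X|^2$. The letter $C$ denotes
absolute constants that may change between lines, and $I$ is mutual information in nats.

\begin{definition}[Latent and observations]
\label{def:latent}
A square-integrable process $s=(s_t)$ in $\mathbb R^d$ has \emph{pace} $h\in(0,1]$ if, for all $t$,
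\[
\|s_{t+1}-s_t\|^2\le h,\qquad \big\|\E[s_{t+1}-s_t\mid s_{\le t}]\big\|\le h .
\]
Agent $i$ receives an observation $o_{i,t}$, possibly empty, at each tick. Given $s$, the observations are
independent, and the law of $o_{i,t}$ depends on the path only through $s_t$.
\end{definition}

Random walks, change-point processes, and discretized diffusions with bounded coefficients all qualify after
scaling. Splitting the increments into martingale and drift parts gives, for $0\le t-u\le L$ and
$\eta=Lh\le1$,
\begin{equation}
\label{eq:move}
\|s_t-s_u\|^2\le4\eta,\qquad \big\|\E[s_t-s_u\mid s_{\le u}]\big\|\le\eta .
\end{equation}

\begin{definition}[Locally optimal mesh]
\label{def:mesh}
There are $n\ge2$ agents on a connected undirected graph of diameter $D$. Each edge $e$ has a mean waiting time
$\delta_e\ge1$ and coins $B_e(t)\sim\mathrm{Bernoulli}(1/\delta_e)$, independent of each other, the latent and
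the observations. At tick $t$, agent $i$ receives $o_{i,t}$ and forms
\[
x_i(t)=\E[s_t\mid\F^i_t].
\]
Then the endpoints of each edge with $B_e(t)=1$ swap these estimates. Here $\F^i_t$ is generated by the agent's
observations through tick $t$, and by the coins and messages on its own edges before tick $t$. The
\emph{center} knows $\cC_t\supseteq\F^i_t$, generated by all observations through $t$ and all coins before $t$.
The errors are
\[
v_i(t)=\|s_t-x_i(t)\|^2,\qquad v^*(t)=\|s_t-\E[s_t\mid\cC_t]\|^2 .
\]
\end{definition}

The case $\delta_e=1$ is the synchronous model. Short ticks with large $\delta_e$ give Poisson-like contacts,
each known only to its two participants.

\begin{definition}[Aggregation time]
\label{def:tau}
Fix weights $w_i\ge0$ with $\sum_iw_i\le2$. They will bound the agents' shares of the data. For an edge $e$ of a
rooted spanning tree, let $S_e$ be the set of agents below $e$, and put $w(S)=\sum_{i\in S}w_i$. A number
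$\tau\ge1$ is an \emph{aggregation time} if every agent is the root of a spanning tree with
\[
\sum_e\delta_e\sqrt{w(S_e)}\le\tau .
\]
We write $\alpha=\tau h$ and $\beta=\sqrt{\alpha\log(1/\alpha)}$.
\end{definition}

A shortest-path tree has $\sum_ew(S_e)\le2D$. By Cauchy--Schwarz, $\tau=\delta\sqrt{2nD}$ is therefore always an
aggregation time, where $\delta=\max_e\delta_e$.

\section{Two mechanisms: disagreements cancel, and correlation costs information}
\label{sec:mech}
An optimal agent responds to the noise in its own recent data with a gain close to its error. The first
mechanism shows that every other agent inherits this response on average. The second shows that such a response
is possible only if the agent is acquiring information about the latent at a matching rate. No agent can acquire
more information than the center, and that bounds its error.

Throughout, fix a horizon $T$ with $hT\ge\max(1,\|s_1-\E s_1\|^2)$, and set
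\[
K=\max_i\frac1T\sum_{t\le T}\big(1+v_i(t)\big).
\]
Let $\kappa_i(t)\ge0$ be the reduction in agent $i$'s mean-square error for $s_t$ due to the exchanges of tick
$t$. For an edge $e$ oriented from $i$ to $j$, put $\Delta_e(t)=x_i(t)-x_j(t)$.

\begin{lemma}[Disagreements are small and orthogonal]
\label{lem:budget}
For every agent $i$,
\begin{equation}
\label{eq:budget}
\sum_{t\le T}\kappa_i(t)\le3hTK,\qquad
\max_{t\le T}v_i(t)\le3hTK,\qquad
\sum_{t<T}|v_i(t+1)-v_i(t)|\le5hTK .
\end{equation}
For every edge $e=\{i,j\}$ we have $v_i(t)-v_j(t)\le\delta_e\kappa_i(t)$. The variables $B_e(t)\Delta_e(t)$,
$t\le T$, are pairwise orthogonal, and
\begin{equation}
\label{eq:energy}
\sum_{t\le T}\|B_e(t)\Delta_e(t)\|^2\le12hTK .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Budget.} Let $y$ be the agent's estimate of $s_t$ after the exchanges. Given $s_{\le t}$, it is
independent of the latent's future. Hence
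\begin{equation}
\label{eq:stale}
v_i(t+1)\le\|s_{t+1}-y\|^2\le v_i(t)-\kappa_i(t)+2h\sqrt{v_i(t)}+h
\le v_i(t)-\kappa_i(t)+2h\big(1+v_i(t)\big).
\end{equation}
The last terms sum to at most $2hTK$, and $v_i(1)\le hT$. This gives \eqref{eq:budget}.

\emph{Size.} The coin $B_e(t)$ is independent of $(s_t,x_i(t),x_j(t))$. Agent $i$ could copy $x_j(t)$ when the
edge fires, so $\kappa_i\ge(v_i-v_j)/\delta_e$. Both agents could instead move to the midpoint when it fires.
The midpoint has error $\frac12(v_i+v_j)-\frac14\|\Delta_e\|^2$, so
\[
\kappa_i+\kappa_j\ge\frac{\|\Delta_e\|^2}{2\delta_e}=\tfrac12\|B_e\Delta_e\|^2 .
\]
Summing gives \eqref{eq:energy}.

\emph{Orthogonality.} For $u<t$, both agents know $B_e(u)\Delta_e(u)$ at tick $t$. It is orthogonal to both of
their errors, hence to the difference $\Delta_e(t)$. The coin $B_e(t)$ is independent of these variables.
\end{proof}

\paragraph{The window.}
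In the rest of this section and in \S\ref{sec:main}, assume $\alpha\le\alpha_0$ for a small absolute constant
$\alpha_0$. Put
\[
N=\lceil\beta/h\rceil,\qquad R=\lceil\tau\rceil,\qquad L=N+R-1,\qquad\eta=Lh .
\]
Then $R\le N$, $\beta\le\eta\le4\beta<1$, $L<T$, and $Rh\le2\alpha\le2\eta^2$. Define the trapezoid
\[
\varphi(\ell)=\frac1R\sum_{j=0}^{R-1}\mathbf 1\{j\le\ell<j+N\}.
\]
It is supported on $\{0,\dots,L-1\}$, takes values in $[0,1]$, and sums to $N$. Its Fourier transform on
$[-\frac12,\frac12]$ is at most $\min\{N,\,1/(2|\omega|),\,1/(4R\omega^2)\}$ in modulus. Thus
\begin{equation}
\label{eq:fourier}
\int|\hat\varphi|\le2+\log(N/R)\le C\log(1/\alpha),\qquad \int|\hat\varphi|^2\le L .
\end{equation}
Sums written $\sum_{t>L}$ stop at $T$.

\begin{lemma}[Responses are inherited]
\label{lem:inherit}
Let $y_{i,u}$ be square-integrable functions of the latent and the observations, and put
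$y_{S,u}=\sum_{i\in S}y_{i,u}$. Suppose that either
\begin{itemize}
\item[(a)] for each $S$, the $y_{S,u}$ are pairwise orthogonal and $\sum_{u\le T}\|y_{S,u}\|^2\le w(S)hT$; or
\item[(b)] $|y_{i,u}|\le w_ih$ for all $i,u$.
\end{itemize}
Then for every agent $r$,
\[
\Big|\sum_{t>L}\sum_i\sum_\ell\varphi(\ell)\,\E\langle x_i(t)-x_r(t),\,y_{i,t-\ell}\rangle\Big|
\le C\eta^2T\sqrt K .
\]
\end{lemma}

\begin{proof}
Take the tree rooted at $r$ from Def.~\ref{def:tau}, oriented toward the root. Write $x_i-x_r$ as the sum of
the $\Delta_e$ along the path from $i$, and put $a_{e,t}=B_e(t)\Delta_e(t)$. Since $B_e(t)$ is independent of
$\Delta_e(t)$ and the $y$'s jointly, the sum equals
\[
\sum_e\delta_e\sum_{t>L}\sum_{u\le T}\varphi(t-u)\,\E\langle a_{e,t},y_{S_e,u}\rangle .
\]
By Fourier inversion, the inner double sum is at most
\[
\int|\hat\varphi(\omega)|\;\Big\|\sum_{t>L}a_{e,t}\,\mathrm e^{2\pi\mathrm it\omega}\Big\|\;
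\Big\|\sum_{u\le T}y_{S_e,u}\,\mathrm e^{2\pi\mathrm iu\omega}\Big\|\,d\omega
\]
in modulus. By Lemma~\ref{lem:budget}, the first norm is at most $\sqrt{12hTK}$ for every $\omega$. In case (a)
the second norm is at most $\sqrt{w(S_e)hT}$ for every $\omega$. In case (b), Cauchy--Schwarz and Parseval bound
its integral against $|\hat\varphi|$ by $\sqrt L\,w(S_e)h\sqrt T\le\sqrt{2w(S_e)hT}$. By \eqref{eq:fourier} and
Def.~\ref{def:tau}, the total is at most $C\tau h\log(1/\alpha)\,T\sqrt K=C\beta^2T\sqrt K$.
\end{proof}

For the second mechanism, let $\cG\subseteq\F$ be $\sigma$-fields and $X$ a random vector. A \emph{replica} $X'$
is drawn from the law of $X$ given $\F$, conditionally independently of everything else. It has the same joint
law with $\F$ as $X$ does. For any variable $O$, therefore,
\begin{equation}
\label{eq:replica}
I(X';O\mid\cG)\le I(X';\F,O\mid\cG)=I(X';\F\mid\cG)=I(X;\F\mid\cG).
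\end{equation}
The variable $O$ need not be $\F$-measurable. We will take it to involve data the agent never sees.

\begin{lemma}[Correlation costs information]
\label{lem:replica}
Let $X$ be real and square-integrable, and let $W\sim\mathcal N(0,a)$ be independent of $\cG$. For every
square-integrable $\cG$-measurable $c$,
\[
\E\big[\E[X\mid\F]\,W\big]\le I(X;\F\mid\cG)+\tfrac a2\|X-c\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu=\E[W\mid X',\cG]$. A law with mean $\mu$ has divergence at least $\mu^2/(2a)$ from $\mathcal N(0,a)$,
so $I(X';W\mid\cG)\ge\|\mu\|^2/(2a)$. The left side of the claim equals
\[
\E[(X'-c)W]=\E[(X'-c)\mu]\le\frac{\|\mu\|^2}{2a}+\frac a2\|X'-c\|^2 .
\]
Now use \eqref{eq:replica} and $\|X'-c\|=\|X-c\|$.
\end{proof}

\section{Local optimality suffices}
\label{sec:main}

\subsection{Gaussian noise: the mean is enough}

\begin{theorem}[Every agent matches the center]
\label{thm:mean}
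There are absolute constants $\alpha_0,C>0$ with the following property. Let $s$ be any real latent of pace $h$.
Let $o_{i,t}$ be $s_t$ plus Gaussian noise of deterministic precision $\lambda_{i,t}\ge0$, where precision zero
means no observation. Assume that $\sum_i\lambda_{i,t}=h$ at every tick, and that
$\sum_{t\in J}\lambda_{i,t}\le w_ih|J|$ on every interval $J$ of at least $\tau$ ticks. If
$\alpha=\tau h\le\alpha_0$, then for every agent $r$ and every $T\ge\max(1,\Var s_1)/h$,
\[
0\le\frac1T\sum_{t\le T}\big(v_r(t)-v^*(t)\big)\le C\sqrt{\alpha\log(1/\alpha)} .
\]
\end{theorem}

Using one number $h$ for the pace and the pooled precision is a choice of units. A random walk with step
variance $q$, observed with pooled precision $\Lambda$ per tick, rescales to $h=\sqrt{q\Lambda}$. For Gaussian
steps the center's stationary error is then $1+O(h)$, so the bound is a relative error.

\begin{proof}
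The lower bound holds because $\F^r_t\subseteq\cC_t$. Put $\xi_{i,u}=\lambda_{i,u}(o_{i,u}-s_u)$. These variables
are independent, have laws $\mathcal N(0,\lambda_{i,u})$, and are independent of $s$. For $t>L$ define
\[
W_i(t)=\sum_\ell\varphi(\ell)\xi_{i,t-\ell},\qquad W(t)=\sum_iW_i(t),\qquad
A_i(t)=\sum_\ell\varphi(\ell)\lambda_{i,t-\ell}.
\]
Then $A_i(t)\le w_i\eta$ and $\sum_iA_i(t)=hN$. The variable $W(t)$ is Gaussian, has variance at most $hN$, and
is independent of $\F^r_{t-L}$. Finally put
\[
\epsilon_i(t)=\eta\big(1+v_i(t)\big)+\sum_{u=t-L}^{t-1}|v_i(u+1)-v_i(u)| .
\]
By \eqref{eq:budget}, $\sum_{t>L}\epsilon_i(t)\le6\eta TK$.

\emph{Step 1: each agent responds to its own noise.} Write $\tilde s_i(t)=s_t-x_i(t)$. Fix $t-L\le u\le t$, and
let $V=s_t-s_u$ and $X=x_i(t)-x_i(u)$. By \eqref{eq:move}, $\|V\|^2\le4\eta$ and
$|\E[\tilde s_i(u)V]|\le\eta\sqrt{v_i(u)}$. Both are at most $C\epsilon_i(t)$. Hence
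\begin{equation}
\label{eq:old}
\|s_t-x_i(u)\|^2=\|\tilde s_i(u)+V\|^2\le v_i(t)+C\epsilon_i(t).
\end{equation}
The left side equals $v_i(t)+\|X\|^2$, so $\|X\|^2\le C\epsilon_i(t)$. Since
$\tilde s_i(t)=\tilde s_i(u)+V-X$, we get $\E[\tilde s_i(t)V]\le C\epsilon_i(t)$. The error $\tilde s_i(t)$ is
orthogonal to $\lambda_{i,u}o_{i,u}=\lambda_{i,u}s_u+\xi_{i,u}$, and $s_t$ is orthogonal to $\xi_{i,u}$. Therefore
\[
\E[x_i(t)\xi_{i,u}]=\lambda_{i,u}\E[\tilde s_i(t)s_u]
=\lambda_{i,u}\big(v_i(t)-\E[\tilde s_i(t)V]\big)\ge\lambda_{i,u}\big(v_i(t)-C\epsilon_i(t)\big).
\]
Multiplying by $\varphi(t-u)$ and summing gives
\[
\sum_{t>L}\sum_i\E[x_i(t)W_i(t)]\ge\sum_{t>L}\sum_iA_i(t)v_i(t)-C\eta^2TK .
\]

\emph{Step 2: agent $r$ responds to the pooled noise.} Apply $v_i-v_j\le\delta_e\kappa_i$ along the tree rooted
at $r$, with $i$ the parent and $j$ the child. By \eqref{eq:budget} and $w(S)\le\sqrt{2w(S)}$,
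\[
\sum_{t>L}\sum_iA_i(t)\big(v_r(t)-v_i(t)\big)\le\eta\sum_e\delta_ew(S_e)\cdot3hTK\le C\eta\alpha TK .
\]
Lemma~\ref{lem:inherit}(a), with $y=\xi$, replaces each $x_i$ by $x_r$ in Step 1. We obtain
\begin{equation}
\label{eq:lower}
\sum_{t>L}\E[x_r(t)W(t)]\ge hN\sum_{t>L}v_r(t)-C\eta^2TK .
\end{equation}

\emph{Step 3: the center limits that response.} Let $J_t=I(s;\F^r_t)$, which is nondecreasing. Compare the law
of the observations of tick $t$ given $s$ with the same Gaussian law centered at $\E[s_t\mid\cC_{t-1}]$. The
chain rule gives the discrete form of Duncan's bound,
\[
J_T\le I(s;\cC_T)\le\frac h2\sum_{t\le T}\big\|s_t-\E[s_t\mid\cC_{t-1}]\big\|^2
\le\frac h2\Big(\sum_{t\le T}v^*(t)+3hTK\Big).
\]
The last step is the computation \eqref{eq:stale} for the center, together with $v^*\le v_r$. Apply
Lemma~\ref{lem:replica} to $s_t$ with $\F=\F^r_t$, $\cG=\F^r_{t-L}$ and $c=x_r(t-L)$. By \eqref{eq:old},
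\[
\E[x_r(t)W(t)]\le J_t-J_{t-L}+\tfrac{hN}2\big(v_r(t)+C\epsilon_r(t)\big).
\]
Since $\sum_{t>L}(J_t-J_{t-L})\le LJ_T$,
\begin{equation}
\label{eq:upper}
\sum_{t>L}\E[x_r(t)W(t)]\le\frac\eta2\sum_{t\le T}v^*(t)+\frac{hN}2\sum_{t>L}v_r(t)+C\eta^2TK .
\end{equation}

\emph{Step 4: conclusion.} Compare \eqref{eq:lower} with \eqref{eq:upper} and divide by $\eta/2$. We have
$\eta-hN\le2\eta^2$, and $\sum_{t\le L}v_r(t)\le3\eta TK$ by \eqref{eq:budget}. Thus, for every $r$,
\begin{equation}
\label{eq:almost}
\frac1T\sum_{t\le T}\big(v_r(t)-v^*(t)\big)\le C\eta K .
\end{equation}
It remains to bound $K$. Let $k=\lfloor1/h\rfloor$. For $t\ge k$, the precision-weighted average of the last $k$
ticks has noise variance at most $2$, and by \eqref{eq:move} its error is at most $6$. For $t<k$,
$v^*(t)\le2\Var s_1+8\le10hT$. So the average of $v^*$ is at most $16$. Maximizing \eqref{eq:almost} over $r$
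gives $K\le17+C\eta K$. Since $K$ is finite, $K\le34$ once $\alpha_0$ is small enough.
\end{proof}

\begin{remark}[One-way contacts]
\label{rem:directed}
Suppose the shares $\lambda_{i,t}=w_ih$ are constant and the graph is directed and strongly connected, with
directed diameter $D$. Orthogonality is lost, but \eqref{eq:budget} survives. When $j$ sends to $i$, the copy and
midpoint arguments give $v_i-v_j\le\delta\kappa_i$ and $\|x_i-x_j\|^2\le4\delta\kappa_i+2(v_j-v_i)$. Summing along
paths gives, for all pairs, $\sum_t|v_i-v_r|\le CD\delta hTK$ and $\sum_t\|x_i-x_r\|^2\le CD^3\delta hTK$. Put
$\gamma=nD^3\delta h$. Cauchy--Schwarz now replaces Lemma~\ref{lem:inherit}, with bound $CT\sqrt{\gamma\eta K}$.
Taking $R=1$ and $N=\lceil\gamma^{1/3}/h\rceil$, the same four steps give excess error $C\gamma^{1/3}$ for small
$\gamma$.
\end{remark}

\subsection{General sensors and private arrival times}
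For other sensors, agents should report the posterior mean of whatever the log-likelihood is linear in. We call
that vector $s_t$. It may be a small projection of a much larger hidden state, since no Markov property is
assumed.

\begin{theorem}[Exponential-family sensors]
\label{thm:general}
Let $s$ have pace $h$ and take values in a subset $\mathcal S$ of the unit ball of $\mathbb R^d$. Given $s_t=z$,
let $o_{i,t}$ have density $\exp\langle z,g_i(\cdot)\rangle$ with respect to some fixed measure. Assume for all
$z\in\mathcal S$ that
\[
|\E_zg_i|\le w_ih,\qquad \E_z|g_i|^2\le w_ih,
\]
and that the mean signal $m(z)=h^{-1}\sum_i\E_zg_i$ is $1$-Lipschitz on $\mathcal S$. If $\alpha\le\alpha_0$ and
$T\ge1/h$, then for every agent $r$,
\[
\frac1T\sum_{t\le T}\big\|\E[m(s_t)\mid\cC_t]-\E[m(s_t)\mid\F^r_t]\big\|^2\le C\sqrt{\alpha\log(1/\alpha)} .
\]
The summand is the agent's excess mean-square error for $m(s_t)$. The constants do not depend on $d$.
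\end{theorem}

\begin{proof}
Here $K\le2$. Write $\F_t=\F^r_t$, $J_t=I(s;\F_t)$ and $G_u=\sum_ig_i(o_{i,u})$. The divergence between the laws
of one tick's observations under $z$ and under $z'$ is $h\langle z-z',m(z)\rangle$. Adding the reverse divergence
shows that it is at most $h|z-z'|^2$. In particular $\iota_u:=I(s;\cC_u\mid\cC_{u-1})\le4h$.

\emph{The replica bound.} Fix $0\le j<R$ and $t>L$, and put $a=t-j-N\ge1$. Let $O_a$ collect all observations of
ticks $a+1,\dots,a+N$, and let $\Gamma_a=\sum_{u=a+1}^{a+N}G_u$. Let $s'$ be a replica of $s_t$ given $\F_t$, and
let $p$ be the density of $O_a$ given $\F_a$. The function $\exp\langle s',\Gamma_a\rangle$ is a probability
density in $O_a$. So \eqref{eq:replica} and the nonnegativity of divergence give, as in~\cite{ba},
\[
J_t-J_a\ge I(s';O_a\mid\F_a)\ge\E\big[\langle s',\Gamma_a\rangle-\log p(O_a)\big].
\]
For the true path, $I(s;O_a\mid\F_a)=\E[\sum_u\langle s_u,G_u\rangle-\log p(O_a)]$. Also
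$\E\langle s_u-s_t,G_u\rangle\le h\|s_u-s_t\|^2\le4h\eta$. Subtracting,
\begin{equation}
\label{eq:gen}
J_t-J_a\ge I(s;O_a\mid\F_a)-\E\langle s_t-x_r(t),\Gamma_a\rangle-4\eta^2 .
\end{equation}
Given $s$, the block $O_a$ is independent of $\cC_a$. The chain rule therefore gives
\[
I(s;O_a\mid\F_a)=\sum_{u=a+1}^{a+N}\iota_u+\chi_a,\qquad \chi_a:=I(\cC_a;O_a\mid\F_a).
\]

\emph{Summation.} Sum \eqref{eq:gen} over $t$ and average over $j$. The left side is at most
$L\sum_{u\le T}\iota_u$. On the right, each $\iota_u$ with $L<u\le T-L$ appears $N$ times. These contributions
differ by at most $4RhT+8NLh\le C\eta^2T$.

The average of $\Gamma_a$ over $j$ is $\sum_\ell\varphi(\ell)G_{t-\ell}$. Each agent's error is orthogonal to
functions of its own observations, so for $u\le t$,
\[
\E\langle s_t-x_r(t),g_i(o_{i,u})\rangle=\E\langle x_i(t)-x_r(t),g_i(o_{i,u})\rangle .
\]
Split $g_i(o_{i,u})$ into its conditional mean given $s$ and the remainder. The mean satisfies case (b) of
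Lemma~\ref{lem:inherit}, and the remainder satisfies case (a). So these terms also total at most $C\eta^2T$.
For each $j$, the index $a$ covers $[R,T-L]$. We conclude that
\begin{equation}
\label{eq:chi}
\sum_{a=R}^{T-L}\chi_a\le C\eta^2T .
\end{equation}

\emph{From information to error.} Let $P$ and $Q$ be the laws of $O_a$ given $\cC_a$ and given $\F_a$, so that
$\chi_a=\E\,\mathrm{KL}(P\|Q)$. We have $\E[|\Gamma_a|^2\mid s]\le2\eta+4\eta^2\le6\eta$, and the same bound holds
under the mixtures $P$ and $Q$. By Cauchy--Schwarz,
\[
\Big|\int\Gamma_a\,d(P-Q)\Big|^2\le\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\int|\Gamma_a|^2\big(\sqrt{dP}+\sqrt{dQ}\big)^2
\le24\eta\,\mathrm{KL}(P\|Q).
\]
By \eqref{eq:move}, $\|\E[\Gamma_a\mid s]-hN\,m(s_a)\|\le2hN\sqrt\eta$. Since $hN\ge\eta/2$, the summand of the
theorem at tick $a$ is at most $C(\chi_a/\eta+\eta)$. Now use \eqref{eq:chi}. The remaining ticks number at most
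$2L\le2\eta T$ and contribute at most $4$ each.
\end{proof}

\begin{corollary}[Change points seen at private times]
\label{cor:cp}
Let $z_t\in[-1,1]$ be redrawn from an arbitrary law with probability $\lambda$ per tick. At each tick, agent $i$
sees $z_t+\mathcal N(0,\sigma^2)$ with probability $a_i$, and no other agent is told whether it did. Agents
exchange the posterior mean and variance of $z_t$. Put $a=\sum_ia_i$, $w_i=a_i/a$ and
$h=4\lambda+3a(\sigma^{-2}+\sigma^{-4})$. If $\alpha\le\alpha_0$ and $T\ge1/h$, every agent's average excess
mean-square error for $z_t$ is at most $C(h\sigma^2/a)^2\beta$.
\end{corollary}

\begin{proof}
Take $s_t=(z_t,z_t^2)/\sqrt2$, which has pace $h$. Take $g_i(y)=\sqrt2\,\sigma^{-2}(y,-\frac12)$, with $g_i=0$ on
the empty observation, and use the law under $z=0$ as the reference measure. Then
$\E|g_i|^2\le a_i(2\sigma^{-2}+\frac52\sigma^{-4})$ and $|\E g_i|\le2a_i\sigma^{-2}$. The mean signal is
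$m=\sqrt2\,a(h\sigma^2)^{-1}(z,-\frac12)$, which is $1$-Lipschitz in $s$. Apply Thm~\ref{thm:general}.
\end{proof}

The factor $h\sigma^2/a$ does not change when the tick is shortened. So for any fixed noise level and arrival
rates, the excess tends to zero as contacts become frequent.

\section{Sharpness of the square root}
\label{sec:lower}
On a path, $\sqrt{nD}$ has the order of the time any message needs to cross the graph. We now show that it is also
needed when the diameter is two.

Take two \emph{hubs} $A,B$, each joined to $n$ \emph{leaves}, with all $\delta_e=1$. Let $T$ be even and $h=1/T$.
The latent starts from $s_1\sim\mathcal N(0,1)$ and has independent $\mathcal N(0,h)$ increments. At odd ticks each
hub observes it with precision $h/2$. At even ticks each leaf observes it with precision $h/n$. This is the
setting of Thm~\ref{thm:mean}, with weights $1/2$ and $1/n$ and with $\tau=2\sqrt{n+2}$. A protocol that forwards
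the hubs' observations and the leaves' average would give every agent the center's statistics within a bounded
number of ticks, using one number per message.

\begin{theorem}[A crowd that is not heard]
\label{thm:lower}
There are absolute constants $c,C_1,h_0>0$ such that, if $h\le h_0$ and $h\sqrt n\ge C_1$, every agent $r$ of this
locally optimal mesh has
\[
\frac1T\sum_{t\le T}\big(v_r(t)-v^*(t)\big)\ge c .
\]
\end{theorem}

The leaves hold half of the data, but each leaf corrects its estimate only by its own small share. The average
correction reaches each hub mixed with a fresh observation of the other hub. The proof shows that the echoes never
undo this mixing.

\begin{proof}
All variables are centered and jointly Gaussian, so conditional expectations are orthogonal projections $P$.
Put $\rho=n^{-1/2}$. Constants in $O(\cdot)$ are absolute and do not depend on $C_1$. Round $m$ consists of ticks
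$2m-1$ and $2m$. Let $a_m,b_m$ be the hubs' observations in this round, and $z_m$ the average of the leaves'
observations. The \emph{deviations} $d_{i,m}=o_{i,2m}-z_m$ have variance $(n-1)/h$ and are independent of
$(s,a,b,z)$.

Let $U_m=\operatorname{span}(a_{\le m},b_{\le m})$ and $Z=\operatorname{span}(z_1,z_2,\dots,z_{T/2})$. For
$y\in U_{T/2}\oplus Z$, let $|y|_*$ be the standard deviation of its noise part. In this norm the $a_m,b_m,z_m$ are
orthogonal, with $|a_m|_*^2=|b_m|_*^2=2/h$ and $|z_m|_*^2=1/h$. The total precision is $1$ and $\|s_t\|^2\le2$, so
Cauchy--Schwarz gives
\[
|y|_*\le\|y\|\le\sqrt3\,|y|_* .
\]
Operator norms below refer to $|\cdot|_*$.

\emph{Step 1: who knows what.} By induction on the tick, leaves repeat their previous message at odd ticks (they
send $0$ at tick $1$), and hubs repeat theirs at even ticks. Indeed, the sender has learned nothing since its last
message, and $s$ is a martingale. Also by induction, hub messages lie in $U_m\oplus Z$. The leaves then use
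identical coefficients, so each leaf message is their average $\bar x_m$ plus a combination of deviations. The
deviations are independent of everything else a hub uses, so it ignores them. Thus at tick $2m$ a leaf projects
onto its own observations and the span $M_m$ of the hub messages. After round $m$, hub $A$ projects onto
$H^A_m=\operatorname{span}(a_{\le m},\bar x_{\le m})$, and similarly for $B$.

\emph{Step 2: the leaves' correction is tiny.} Write $M=M_m$. The estimate of leaf $i$ has the form
\[
P_Ms_{2m}+(y-P_My)+\sum_{j\le m}c_jd_{i,j},\qquad y=\sum_{j\le m}c_jz_j .
\]
Its error $\tilde s$ is orthogonal to $z_j+d_{i,j}$, so $\E[\tilde sz_j]=c_j(n-1)/h$. Hence
$(n-1)|y|_*^2=\E[\tilde sy]\le\sqrt6\,|y|_*$, and $|y|_*=O(\rho^2)$. It follows that
\begin{equation}
\label{eq:leaf}
|\bar x_m-P_Ms_{2m}|_*=O(\rho^2),\qquad \|x_i(2m)-\bar x_m\|=\sqrt{n-1}\,|y|_*=O(\rho).
\end{equation}

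\emph{Step 3: projecting onto a tilted space.} Let $V\subseteq U_{T/2}$, and let $\Phi:V\to Z$ be linear with norm
at most $\rho$. Write $f=P_Vs_t$, and let $f'+\Phi f'$ be the projection of $s_t$ onto the graph of $\Phi$. We claim
that
\begin{equation}
\label{eq:tilt}
|f'-f|_*=O(\rho).
\end{equation}
First, $|f'|_*\le\|f'+\Phi f'\|\le\sqrt2$. Put $y=f-f'$. The residual $s_t-f'-\Phi f'$ is orthogonal to $y+\Phi y$,
and $s_t-f$ is orthogonal to $y$. Therefore
\[
\|y\|^2=\E[y\,\Phi f']-\E[(s_t-f'-\Phi f')\,\Phi y]=O(\rho)\,\|y\| .
\]

\emph{Step 4: all three spaces stay close to $U_m$.} Let $f_m=P_{U_m}s_{2m}$, with $f_0=0$. The Kalman update gives
\[
f_m=(1-2k_m)f_{m-1}+k_m(a_m+b_m),\qquad
P_{U_{m-1}+\mathbb Ra_m}s_{2m-1}=(1-k'_m)f_{m-1}+k'_ma_m .
\]
Each gain is $h/2$ times a posterior variance. That variance is at most $2$. It is at least $1/2$, as one sees by
revealing all increments of $s$. So $k_m,k'_m\in[h/4,h]$.

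We prove by induction that $M_m,H^A_m,H^B_m$ are the graphs of linear maps $\Phi^M,\Phi^A,\Phi^B:U_m\to Z$, each
extending its predecessor, such that
\begin{align}
&|\Phi a_j|_*,\ |\Phi b_j|_*\le C_1\rho^2/h\quad\text{for all three maps and all }j\le m,\label{eq:cols}\\
&|(\Phi^A-\Phi^M)f_m|_*,\ |(\Phi^B-\Phi^M)f_m|_*\le C_0\rho^2 .\label{eq:inv}
\end{align}
The case $m=0$ is trivial. There are at most $1/h$ basis vectors, so \eqref{eq:cols} bounds the Hilbert--Schmidt
norm, and hence the operator norm, by $C_1\rho^2/h\le\rho$.

Assume the claim for $m-1$. Extend $\Phi^A$ by $\Phi^Aa_m=0$. By \eqref{eq:tilt}, the new message of $A$ is
\[
u+\gamma a_m+\Phi^Au,\qquad u\in U_{m-1},\quad|u-(1-k'_m)f_{m-1}|_*=O(\rho),\quad|\gamma-k'_m|=O(\rho\sqrt h).
\]
Since $\rho\le h$, we have $\gamma\ge h/8$ for small $h_0$. Adding this message to $M_{m-1}$ extends its graph by
\[
\Phi^Ma_m=(\Phi^A-\Phi^M)u/\gamma .
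\]
By \eqref{eq:inv} and the operator bound, this has norm $(1+C_0)\,O(\rho^2/h)$. The message of $B$ defines
$\Phi^Mb_m$ with the same bound. So \eqref{eq:cols} holds for $\Phi^M$ if $C_1$ is a large multiple of $1+C_0$.

Now \eqref{eq:tilt} and \eqref{eq:leaf} give
\[
\bar x_m=f'+\Phi^Mf'+\zeta,\qquad f'\in U_m,\quad\zeta\in Z,\quad|f'-f_m|_*=O(\rho),\quad|\zeta|_*=O(\rho^2).
\]
Write $f'=u'+\gamma_1a_m+\gamma_2b_m$ with $u'\in U_{m-1}$. As before, $\gamma_1,\gamma_2\in[h/8,2h]$ and
$|u'-(1-2k_m)f_{m-1}|_*=O(\rho)$. Adding $\bar x_m$ to the space of $A$ extends its graph by the requirement
$\Phi^Af'=\Phi^Mf'+\zeta$, that is,
\[
\gamma_2\Phi^Ab_m=(\Phi^M-\Phi^A)u'+\gamma_1\Phi^Ma_m+\gamma_2\Phi^Mb_m+\zeta .
\]
The right side has norm $(1+C_0)\,O(\rho^2)$, which gives \eqref{eq:cols} for $\Phi^A$. Both maps now have norm at
most $\rho$ on $U_m$, so
\[
|(\Phi^A-\Phi^M)f_m|_*\le|\zeta|_*+2\rho\,|f_m-f'|_*=O(\rho^2).
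\]
This last constant involves neither $C_0$ nor $C_1$. Take it as $C_0$, and then choose $C_1\ge1$ as required above.
The argument for $B$ is symmetric, and the induction is complete.

\emph{Step 5: the excess.} By Step 4 and \eqref{eq:leaf}, every estimate at tick $t$ lies within $O(\rho)$ of the
span of the hubs' observations through $t$. So $v_r(t)\ge v^{\rm hub}(t)-O(\rho)$, where $v^{\rm hub}$ is the
Kalman error from those observations alone. Over one round, $v^{\rm hub}$ and $v^*$ change by $2h-hv^2+O(h^2)$ and
$2h-2hv^2+O(h^2)$ respectively, where $v$ is the current value. As $h\to0$, they converge uniformly in $th\in[0,1]$
to the solutions of
\[
\dot v=1-v^2/2\qquad\text{and}\qquad\dot v=1-v^2,\qquad v(0)=1 .
\]
The first solution is strictly increasing and the second is constant. Their difference has a positive integral.
Since $\rho\le h$, the theorem follows for small $h_0$.
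\end{proof}

For this family, Theorems~\ref{thm:mean} and~\ref{thm:lower} locate the transition. The excess vanishes when
$h\sqrt n\to0$, and it stays bounded away from zero when $h\sqrt n\ge C_1$ and $h$ is small.

\section{Limitations and future directions}
\label{sec:open}
\paragraph{Assumptions.} Agents know the joint law of the model, including the graph, and can tell elapsed time.
Contacts are independent of the data. In Thm~\ref{thm:mean} the sampling schedule is known and the pooled precision
per tick is constant. Theorem~\ref{thm:general} allows private arrival times but needs a bounded latent. The
guarantees are averages over time.

\paragraph{What is not claimed.} We do not construct a finite fixed-weight substrate that is locally optimal, and we
do not settle the bounded-memory questions of~\cite{fst} on general graphs. Theorem~\ref{thm:lower} is proved at the
horizon $T=1/h$. It shows that the condition on $\alpha$ cannot be dropped. It does not show that the rate
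$\sqrt{\alpha\log(1/\alpha)}$ is optimal, or that $\tau$ is the right threshold for each individual graph.

\paragraph{Future directions.} Can the rate be made linear in $\alpha$? Does the square root survive one-way
contacts? The proofs use optimality only through a few orthogonality relations and comparisons with simple
estimators. It would be useful to know how little state an agent needs to maintain them.

\section{Conclusion}
A mesh of optimal integrators needs no center and no pooling protocol. Exchanging current estimates brings every
agent close to the centralized filter, for a wide class of latents and on every connected graph. It suffices that
$\delta\sqrt{nD}$ be short compared with the timescale of the problem, and in the worst case the square root of the
population is needed.

\end{document}
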